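# Training Variational Quantum Algorithms with a Near-Optimal Number of Quantum Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a variational circuit on quantum data is costly because measurements disturb the samples. Quantum shadow gradient descent (QSGD), due to Heidari et al., reaches squared gradient norm $\epsilon$ with $O(3^kp^{3/2}/\epsilon^2)$ samples for a $k$-local ansatz with $p$ parameters. Recent results on online shadow tomography give $O((p/\epsilon)^{3/2})$ without locality. We show that the sample complexity is $\tilde\Theta(p/\epsilon)$, with no assumption on locality or on the number of qubits. For every fixed $c>0$, a circuit of polynomial size achieves $O((p/\epsilon)^{1+c})$. More strongly, $\delta^{-2}\log(2p)\,\mathrm{polylog}(1/\delta)$ samples make every partial derivative $O(\delta)$. Our method measures stored samples jointly, and this is necessary: learners that measure one sample at a time can need $\Omega(p^{3/2}/\epsilon)$ samples.

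## 1 Introduction

In learning from quantum data, each training example is a state supplied by a sensor, a simulator or an experiment. It cannot be cloned and may be expensive to produce. The number of examples consumed is therefore a basic cost of a variational quantum algorithm (VQA).

Two effects drive this cost. The components of a gradient correspond to incompatible observables, and an optimizer needs gradients at many adaptively chosen points. Heidari, Naved, Honjani, Xie, Grama and Szpankowski [1] address the first effect for local circuits. Their method, QSGD, reads a whole gradient estimate from one classical shadow, but it spends a new sample at every iteration.

This paper removes both costs for arbitrary circuits. Up to logarithmic factors, a complete training run to precision $\delta$ needs only as many samples as one evaluation of the loss to precision $\delta$.

### 1.1 Summary of the main contributions

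The table lists the samples needed to reach $\|\nabla\mathcal L\|_2^2\le\epsilon$ for a loss in $[0,1]$.

| Method | Samples | Ansatz | Measurements |
|---|---|---|---|
| Parameter shift and RQSGD [2], as stated in [1] | $O(p^{5/2}/\epsilon^2)$ | any | single-copy |
| Random coordinate descent (see [9]) | $O(p^2/\epsilon^2)$ | any | single-copy |
| QSGD, as stated in [1] | $O(3^kp^{3/2}/\epsilon^2)$ | $k$-local | single-copy |
| Coordinate descent using [3] | $O((p/\epsilon)^{3/2})$ | any | joint |
| **Corollary 1** | $\tilde O(p/\epsilon)$ | any | joint |
| **Corollary 1, polynomial time** | $O((p/\epsilon)^{1+c})$ | any | joint |
| **Theorem 2(a)** | $\Omega(p/\epsilon)$ | one qubit | any |
| **Theorem 2(b)** | $\Omega(2^kp/\epsilon)$ | $k$ qubits, $4^k\le p$ | single-copy |

The upper bounds follow from Theorem 1, which controls every partial derivative at a cost logarithmic in $p$.

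Our algorithm uses the hierarchy of mutually correcting batches that Gribelyuk et al. [4] introduced for classical data. Their method reads each sample and adjusts its weight, which cannot be done with an unknown quantum state. We replace that step with two ingredients. Each copy is coupled to the measurements with a random strength, which lets the analysis extrapolate from disturbed copies to an undisturbed one. The correction is then applied to the measured observable, in a form that has small circuits.

## 2 Preliminaries and Model

**Notation.** We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ denotes the operator norm on matrices. The operator $A^{(i)}$ is $A$ acting on copy $i$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(p/\epsilon)$.

### 2.1 Variational Quantum Algorithms

An ansatz on $d$ qubits is $U(a)=e^{ia_pP_p}V_p\cdots e^{ia_1P_1}V_1$, with Pauli strings $P_j$ and known unitaries $V_j$. For a known observable $0\preceq O\preceq I$ and an unknown state $\rho$, put
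$$O(a)=U(a)^\dagger OU(a),\qquad \mathcal L(a)=\operatorname{tr}\rho\,O(a).$$

**Quantum learning.** This covers the supervised model of [1], with the loss $l$ scaled to $[0,1]$. For a readout measurement $\{\Pi_{\hat y}\}$, take
$$\rho=\mathbb E\big[|\phi\rangle\langle\phi|\otimes|y\rangle\langle y|\big],\qquad O=\sum_{y,\hat y}l(y,\hat y)\,\Pi_{\hat y}\otimes|y\rangle\langle y|.$$
Then $n$ independent labeled examples form the state $\rho^{\otimes n}$. No individual example needs to be prepared twice.

### 2.2 Gradient-based optimizers

A learner receives $\rho^{\otimes n}$ and an initial point $a^{(1)}$, and returns a point $\hat a$. It is *single-copy* if it measures each sample in turn, possibly adaptively, and keeps only classical information between samples. The guarantee of [1] is a bound on $\mathbb E\|\nabla\mathcal L(\hat a)\|_2^2$ for a uniformly random iterate $\hat a$.

The strongest baseline we know comes from [3], which answers $m$ adaptive queries to accuracy $\delta$ with $O(\sqrt m/\delta^2)$ copies. Random coordinate descent asks for $O(p/\epsilon)$ partial derivatives to accuracy of order $\sqrt{\epsilon/p}$. This gives the fourth row of the table, with constant success probability.

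## 3 Main Results

Section 3.1 reduces training to testing a finite list of moves. Sections 3.2 and 3.3 describe the estimator and the algorithm. Sections 3.4 and 3.5 state the upper and lower bounds.

### 3.1 Gradient of the loss

Fix $\delta\in(0,1/2]$ and $s\in[p]$. The set $\mathcal V$ of *moves* contains:

- the vectors $v=\pm\delta e_j$, with scale $\tau_v=\delta$;
- the vectors with at most $s$ nonzero entries, all in $(\delta/s)\mathbb Z\cap[0,\pi]$, with scale $\tau_v=1$.

Its size $m$ satisfies $\ln m=O(s\log(2p/\delta))$. Define
$$Q_{a,v}=\big(O(a)-O(a+v)\big)/\tau_v .$$

**Lemma 1.** *We have $\|\partial_jO(a)\|\le1$, $\|\partial_i\partial_jO(a)\|\le2$ and $\|Q_{a,v}\|\le1$. If $\operatorname{tr}\rho Q_{a,v}\le\delta$ for all $v\in\mathcal V$, then*
$$\|\nabla\mathcal L(a)\|_\infty\le2\delta,\qquad \mathcal L(a)\le\mathcal L(a')+2\delta\tag{1}$$
*for every $a'$ that differs from $a$ in at most $s$ coordinates.*

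*Proof.* We have $\|O-I/2\|\le1/2$, and each derivative inserts a commutator with an operator of norm one. This gives the norm bounds. Taylor's theorem gives $\operatorname{tr}\rho Q_{a,\pm\delta e_j}\ge\mp\partial_j\mathcal L(a)-\delta$. Finally, $\mathcal L$ is $\pi$-periodic in each coordinate, and modulo $\pi$ the vector $a'-a$ is within $\ell_1$ distance $\delta$ of a move of scale one. ∎

### 3.2 Estimation from reused samples

Training proceeds in $T=b^D$ rounds on batches of $N$ copies. The integers $b,D,N,r$ and the other parameters are set in Section 3.3. In round $t$, a batch represents $\operatorname{tr}\rho Q$ by the observable
$$X_t(Q)=\frac1N\sum_{i=1}^NW_{i,t}\,\mathcal A_t(Q)^{(i)}.$$
The weights $W_{i,t}$ are built from independent fair bits $\xi\in\{0,1\}$ and independent uniform variables $w\in[0,1]$, all drawn at the start.

After round $t$ the batch receives a Hermitian *feedback* operator $Y_t$, possibly zero. A *corrector* determines the linear map $\mathcal A_t$ from earlier feedback. We use two correctors, each with associated constants $B$ and $H$.

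**Clipped corrector.** Take $D=1$ and $W_{i,t}=4\xi_iw_i$. Starting from $\Theta_1=0$, set
$$\mathcal A_t(Q)=Q-\tfrac12(\Theta_tQ+Q\Theta_t),\qquad \Theta_{t+1}=\operatorname{clip}(\Theta_t+Y_t),$$
where clip truncates eigenvalues to $[-3r^4,3r^4]$. Put $B=16r^4$ and $H=B^4$.

**Tree corrector.** Repeated clipping has no evident small circuit. The second corrector nests matrix functions only $D$ times. Let
$$f(x)=x-8r^4h(x),\qquad h(x)=\sum_{j=0}^r\frac{2^jx^2}{4^j+x^2}.$$
Arrange the rounds, in order, as the leaves of a $b$-ary tree of depth $D$, and identify each node with its interval of rounds. Let $J_j(t)$ be the depth-$j$ node containing $t$. With $Y_t^{[0]}=Y_t$, define for $j\in[D]$
$$\Theta_{t,j}=\sum_{u\in J_j(t),\,u<t}Y_u^{[j-1]},\qquad Y_t^{[j]}=f\big(\Theta_{t,j}+Y_t^{[j-1]}\big)-f(\Theta_{t,j}).$$
Write $\mathrm df_\Theta$ for the Fréchet derivative of $f$ at $\Theta$, and set
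$$\mathcal A_t=\mathrm df_{\Theta_{t,D}}\circ\cdots\circ\mathrm df_{\Theta_{t,1}},\qquad W_{i,t}=2\xi_i\prod_{j=0}^{D-1}2w_{i,J_j(t)}.$$
Put $\Lambda=10r^5$, $B=2^{D+1}\Lambda^D$ and $H=bB^4$.

Since $x^2/(1+x^2)=1-\operatorname{Re}(1+ix)^{-1}$, the resolvent identity gives, for Hermitian $\Theta$ and $Y$,
$$\|f(\Theta+Y)-f(\Theta)\|\le\Lambda\|Y\|,\qquad \|f(\Theta+Y)-f(\Theta)-\mathrm df_\Theta(Y)\|\le\Lambda\|Y\|^2.\tag{2}$$
Hence both correctors satisfy $W_{i,t}\|\mathcal A_t(Q)\|\le B\|Q\|$.

**Tests.** We use the logistic measurement of [3]. Let
$$M_0(x)=(1+e^x)^{-1/2},\qquad M_1(x)=(1+e^{-x})^{-1/2}.$$
To *test* a Hermitian operator $Z$, apply the measurement with Kraus operators $M_o(\lambda(Z-2\gamma))$ for $o\in\{0,1\}$. The test *fires* if $o=1$. The samples are kept afterwards.

### 3.3 Quantum reweighted descent

Let $C_0\ge10$ be a sufficiently large constant depending only on $D$. Set
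$$b=\lceil(10/\delta^2)^{1/D}\rceil,\quad T=b^D,\quad R=\lceil4\log_2T\rceil,\quad r=\lceil C_0\log_2T\rceil,$$
$$\gamma=\frac{\delta}{12(R+1)},\quad \eta=\frac{\gamma}{80H},\quad N=\Big\lceil\frac{r+\ln m}{\gamma\eta}\Big\rceil,\quad \lambda=\eta N.$$
Then $40\le10/\delta^2\le T\le10\cdot2^D/\delta^2$. Since $H\ge B^4$ and $B\ge2^D$, we also have
$$B\eta\le\frac1{8\sqrt T}.\tag{3}$$

**Algorithm 1.** Draw $R$ batches, each with its own weights and corrector, and set $a=a^{(1)}$. In each round $t=1,\dots,T$, go through the moves $v\in\mathcal V$ as follows.

1. Put $Q=Q_{a,v}$. Let $X_\ell$ be the observable $X_t(Q)$ of batch $\ell$.
2. *(Links $1,\dots,R-1$.)* For each $\ell\in[R-1]$ and $\sigma=\pm1$, test $\sigma(X_\ell-X_{\ell+1})$. If it fires, give feedback $\eta\sigma Q$ to batch $\ell$ and $-\eta\sigma Q/2$ to batch $\ell+1$, and end the round.
3. *(Link $0$.)* Test $X_1-\delta/2$. If it fires, replace $a$ by $a+v$ and end the round.

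All other feedback is zero. If a whole round passes without a firing, return $a$. If all $T$ rounds are used without returning, restart with fresh samples. After $\lceil\log_2T\rceil$ unsuccessful attempts, return $a^{(1)}$.

### 3.4 Convergence analysis

**Theorem 1.** *Consider any ansatz, state $\rho$ and initial point $a^{(1)}$. With probability at least $1-\delta^2$, the output $\hat a$ of Algorithm 1 satisfies (1) and $\mathcal L(\hat a)\le\mathcal L(a^{(1)})$.*

*(i) With the clipped corrector, the number of samples is*
$$n=O\big(s\,\delta^{-2}\log(2p/\delta)\log^{20}(1/\delta)\big).$$

*(ii) Fix $c>0$. With the tree corrector and a fixed depth $D>2/c$,*
$$n=O_c\big(s\,\delta^{-2-c}\log(2p)\big).$$
*For fixed $s$, the classical time and the gate count are polynomial in $d$, $p$, $1/\delta$ and the sizes of the circuits for the $V_j$ and for a block encoding of $O$.*

The proof occupies Appendices A–C, and the gate count is treated in Appendix E. Taking $s=1$ and $\delta^2=\epsilon/(5p)$, and using $|\partial_j\mathcal L|\le1$ on the failure event, gives the following.

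**Corollary 1.** *For every ansatz and $\epsilon\in(0,1]$, $\tilde O(p/\epsilon)$ samples suffice for $\mathbb E\|\nabla\mathcal L(\hat a)\|_2^2\le\epsilon$. For every fixed $c>0$, $O_c((p/\epsilon)^{1+c})$ samples suffice in polynomial time.*

### 3.5 Lower bounds

Say that a learner *succeeds* on an ansatz and observable if, for every $\rho$, it achieves $\|\nabla\mathcal L(\hat a)\|_2^2\le\epsilon$ with probability at least $2/3$. By Markov's inequality, lower bounds for this task also apply to guarantees in expectation.

**Theorem 2.** *There are constants $\epsilon_0>0$ and $k_0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

*(a) For every $p$, there is a one-qubit instance with $p$ parameters on which every successful learner uses $\Omega(p/\epsilon)$ samples.*

*(b) For $k\ge k_0$ and $p\ge4^k$, there is a $k$-qubit instance with $p$ parameters on which every successful single-copy learner uses $\Omega(2^kp/\epsilon)$ samples. For $k=\lfloor\frac12\log_2p\rfloor$ this is $\Omega(p^{3/2}/\epsilon)$.*

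The proof is in Appendix D. Part (a) shows that Corollary 1 is optimal up to logarithms. Part (b) shows that no single-copy method can match it.

**Remark 1.** For local circuits, an elementary bound complements part (b). Suppose that each $\partial_jO(a)$ acts, for all $a$, on a fixed set $S_j$ of at most $k$ qubits, label included. Let $\hat\rho$ be the average of $n$ Pauli shadows [5], and let $\hat a$ minimize $\operatorname{tr}\hat\rho\,O(a)$. Then
$$|\partial_j\mathcal L(\hat a)|^2\le2^k\|(\rho-\hat\rho)_{S_j}\|_F^2 .$$
A $k$-qubit shadow is unbiased and has squared Frobenius norm $5^k$, so $\mathbb E\|\nabla\mathcal L(\hat a)\|_2^2\le10^kp/n$. The single-copy complexity of this class is therefore $2^{\Theta(k)}p/\epsilon$ when $4^k\le p$.

## 4 Related results

Abbas et al. [6] connected gradient estimation to shadow tomography and showed that quantum memory helps in estimating one gradient. Theorem 2(b) concerns the output of training, whether or not the learner estimates gradients. One gradient can now be estimated to coordinate-wise error $\delta$ from $\delta^{-2}\mathrm{polylog}\,p$ copies [7], even in polynomial time [8]. Repeating this at each descent step costs $\delta^{-4}\mathrm{polylog}(p/\delta)$.

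The closest quantum work is that of Chen, O'Donnell, Pelecanos and Wright [3], which builds on [10, 11]. We take from it the logistic test and the principle of charging disturbance only to tests that fire. Applied directly to the moves $\pm\delta e_j$, their method gives $O(\delta^{-3}\log(p/\delta))$ samples. Theorem 1 lowers the exponent to the optimal value $2$.

The closest classical work is that of Gribelyuk et al. [4], who answer $m$ adaptive statistical queries with $\tilde O(\sqrt m/\delta+\delta^{-2})$ samples. With coordinate descent, this gives the rate of Corollary 1 for classical data. The hierarchy of batches, the unequal feedback to neighbors and the joint accounting of their progress are their ideas. Our contribution is the quantum correctors and their analysis in Lemmas 2 and 3.

The clipped update is an operator form of projected online gradient descent [12], and Appendix C uses the hybrid argument of [13]. In Appendix D, the Gaussian prior follows [14]. The Brascamp–Lieb inequality is also applied to posteriors of adaptive measurements in [15].

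## Conclusion

Finding an $\epsilon$-stationary point of a $p$-parameter VQA on quantum data takes $\tilde\Theta(p/\epsilon)$ samples, and polynomial-time learners come arbitrarily close to this exponent. The result is asymptotic: the algorithm needs quantum memory for its samples, and we have not optimized its logarithmic factors. Two questions remain open here: whether $\tilde O(p/\epsilon)$ is attainable in polynomial time, and what the exact single-copy rate is for nonlocal circuits.

## Appendix A. Dependence on One Weight

**The audited run.** We analyze one attempt of Algorithm 1 with extra tests that depend on $\rho$. Appendix C removes them.

Call the tests made for one move in one round a *block*. Let $v^*(a)$ be a move maximizing $\operatorname{tr}\rho Q_{a,v}$. A block is *audited* if one of its tests fired or its move is $v^*(a)$. At the end of such a block, before any update, put $X_{R+1}=\operatorname{tr}(\rho Q)I$ and test $\sigma(X_R-X_{R+1})$ for $\sigma=\pm1$, stopping if one fires. These *audits* form link $R$. If an audit fires, add $\eta\sigma Q$ to the feedback of batch $R$ and end the round. Any update prescribed by the block's own firing is still carried out.

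A round now has at most two firings and at most four audits. Let $K_\ell$ count the firings on link $\ell$. Then $F_\ell=K_{\ell-1}+K_\ell\le2T$ counts the firings that involve batch $\ell$, and the feedback to that batch obeys
$$\sum_t\|Y_t\|\le\eta F_\ell,\qquad \sum_t\|Y_t\|^2\le2\eta^2F_\ell.\tag{4}$$

Purify every sample and record the outcomes in a transcript register. For fixed weights, each step is an isometry
$$V=\sum_{\tau,o}|\tau o\rangle\langle\tau|\otimes M_o(\lambda(Z_\tau-2\gamma)),$$
where $\tau$ is the transcript so far. We pad with idle steps, which append the outcome $0$, so that each round has a fixed length. We can place the audits in four fixed positions per round: two after the scan reaches $v^*(a)$ or stops earlier, and two after the rest of the scan.

The operators $Q$, $Y_t$ and the maps $\mathcal A_t$ depend only on the transcript. We regard operators built from them as controlled by the transcript register. As such, they do not depend on the weights.

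Now fix all weight variables except one uniform variable $w$ belonging to copy 1 of some batch. Let $\Phi(w)$ be the unit vector after a given step. Write
$$\langle Z\rangle_w=\langle\Phi(w),Z\Phi(w)\rangle,\qquad \langle Z\rangle_*=\int_0^12w\,\langle Z\rangle_w\,dw.$$
Let $F(w)$ be the expected number of firings so far among the tests whose operator depends on $w$, and put
$$\kappa=\tfrac14B^2\eta^2\int_0^1F(w)\,dw .$$

**Lemma 2.** *Let $Z$ be Hermitian and independent of $w$.*

*(a) $\langle Z\rangle_*-\langle Z\rangle_0\le\frac12\langle Z^2\rangle_*+(2+\|Z\|)\kappa$.*

*(b) If $Z\succeq0$, then $\langle Z\rangle_0\le2r^4\langle Z\rangle_*+4^{-r}\|Z\|$.*

*(c) Suppose $Z$ acts on copy 1, controlled by the current transcript. The next test changes $\langle Z\rangle_w$ by at most $2B^2\eta^2\|Z\|$ times the probability that it involves this batch and fires.*

*Proof.* On each transcript, the argument of a test has the form $\Xi+wE$, where $\Xi$ and $E$ are commuting Hermitian operators and $\|E\|\le B\eta$. Indeed, either $E=0$, or $E$ acts on copy 1 and $\Xi$ acts on the other copies. Differentiation gives, for real arguments,
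$$M_0M_0'+M_1M_1'=0,\qquad (M_0')^2+(M_1')^2=\tfrac14M_0^2M_1^2\le\tfrac14M_1^2.\tag{5}$$

(a) By (5), each step satisfies $V^\dagger\partial_wV=0$. Therefore
$$\|\partial_w(V\Phi)\|^2=\|\partial_w\Phi\|^2+\|(\partial_wV)\Phi\|^2 .$$
Summing over the steps and using (5) again gives $\|\Phi'(w)\|^2\le B^2\eta^2F(w)/4$. Hence $\chi=\Phi(w)-\Phi(0)$ has $\|\chi\|^2\le\kappa$. Now
$$\langle Z\rangle_w-\langle Z\rangle_0=2\operatorname{Re}\langle\chi,Z\Phi(w)\rangle-\langle\chi,Z\chi\rangle\le\tfrac12\langle Z^2\rangle_w+(2+\|Z\|)\kappa.$$
Integrate against $2w\,dw$.

(b) We continue $\Phi$ to complex $w$. Put $y_0=4B\eta$, so that $y_0^2\le1/(4T)$ by (3). For $|w|\le4$, the normal operator $\Xi+wE$ has eigenvalues $z=x+iy$ with $|y|\le y_0$. Both $M_o$ are analytic on a neighborhood of this strip. Moreover,
$$|1+e^z|^2=(1+e^x)^2-4e^x\sin^2(y/2)\ge(1+e^x)^2-y_0^2e^x\ge\big(1+(1-y_0^2)e^x\big)^2 .$$
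It follows that
$$|M_0(z)|^2+(1-y_0^2)|M_1(z)|^2\le1.$$
Thus, if $\Phi_\tau$ is the component on transcript $\tau$ and $\#\tau$ is its number of firings, the sum $\sum_\tau(1-y_0^2)^{\#\tau}\|\Phi_\tau(w)\|^2$ never increases. Since $\#\tau\le2T$,
$$\|\Phi(w)\|^2\le(1-y_0^2)^{-2T}\le2\qquad(|w|\le4).$$
Let $P$ be the Taylor polynomial of $\Phi$ at $0$ of degree $r-1$. Cauchy's estimate gives $\|\Phi(w)-P(w)\|\le3\cdot4^{-r}$ on $[0,1]$.

The orthonormal polynomials for $2w\,dw$ on $[0,1]$ are the shifted Jacobi polynomials $\sqrt{j+1}\,P_j^{(0,1)}(2w-1)$. Their squared values at $0$ are $(j+1)^3$, and $\sum_{j<r}(j+1)^3\le r^4$. Expand $Z^{1/2}P$ in this basis and apply Cauchy–Schwarz:
$$\langle Z\rangle_0=\|Z^{1/2}P(0)\|^2\le r^4\int_0^12w\|Z^{1/2}P(w)\|^2dw\le2r^4\langle Z\rangle_*+18r^416^{-r}\|Z\|.$$
Finally, $18r^4\le4^r$ for $r\ge10$.

(c) Tests that do not involve the batch preserve $\langle Z\rangle_w$. For the others, fix the transcript and diagonalize the part of the argument that acts on the other copies. The argument becomes $x+E'$, with $x$ real, $E'$ acting on copy 1, and $\|E'\|\le B\eta\le1/4$. Let $\Gamma_o=M_o(x+E')-M_o(x)$. Since $M_0^2+M_1^2=1$,
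$$\sum_oM_o(x+E')ZM_o(x+E')-Z=-\tfrac12\sum_o[\Gamma_o,[\Gamma_o,Z]].$$
By (5), the norm of this operator is at most
$$2\|Z\|\sum_o\|\Gamma_o\|^2\le B^2\eta^2\|Z\|\max_{|u|\le B\eta}M_1(x+u)^2 .$$
The function $\ln M_1^2$ is 1-Lipschitz, so the maximum is at most twice the minimum over the same interval. That minimum is a lower bound on the conditional firing probability. Sum over eigenspaces and transcripts. ∎

## Appendix B. Regret of the Correctors

Let $\Psi_t$ be the vector at the end of round $t$ of the audited run. Define the regret of batch $\ell$, using its own observables and feedback, by
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\mathbb E\,\big\langle X_t(Y_t)-\operatorname{tr}(\rho Y_t)\big\rangle_{\Psi_t}.$$

**Lemma 3.** *For either corrector, $\mathrm{Reg}_\ell\le\frac{\eta\gamma}{40}\,\mathbb EF_\ell+2HT2^{-r}$.*

*Proof.* Write $F=F_\ell$ and $S=\sum_t\operatorname{tr}\rho Y_t$. From now on, one-copy operators act on copy 1 of the batch. The copies are exchangeable together with their weights, so $\mathrm{Reg}_\ell=G-\mathbb ES$, where
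$$G=\sum_t\mathbb E\,W_{1,t}\langle\mathcal A_t(Y_t)\rangle_{\Psi_t}.$$
Let $G_0=\mathbb E[S\mid\xi_1=0]$ and $\bar\xi=\frac1N\sum_i\xi_i$. Exchangeability also gives $G_0=\mathbb E[2(1-\bar\xi)S]$. We have $|S|\le\eta F$ and $N\gamma^2\ge80Hr$. Hoeffding's inequality then yields
$$G_0-\mathbb ES\le\frac{\eta\gamma}{80}\mathbb EF+2T\Pr\Big[|1-2\bar\xi|>\frac\gamma{80}\Big]\le\frac{\eta\gamma}{80}\mathbb EF+4Te^{-r}.$$
Since $H\eta=\gamma/80$, it remains to prove
$$G-G_0\le H\eta^2\,\mathbb EF+HT2^{-r}.\tag{6}$$

**Clipped corrector.** Condition on $\xi_1=1$ and on the weights of all other copies, and vary $w=w_1$. Let $\bar F$ be the conditional mean of $F$, with $w$ uniform. Put $C=3r^4$ and $\varphi(x)=x-x^2/2$. We track
$$\mathcal P=\langle\varphi(\Theta)\rangle_*-\langle\Theta\rangle_0,$$
where $\Theta$ is the current state of the corrector. Initially $\mathcal P=0$. At the end, Lemma 2(a) gives $\mathcal P\le(2+C)B^2\eta^2\bar F/4$. Three operations change $\mathcal P$.

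- *Tests.* They preserve $\langle\Theta\rangle_0$, because copy 1 is untouched at $w=0$. Since $\|\varphi(\Theta)\|\le C^2$, Lemma 2(c) bounds the total decrease of $\mathcal P$ by $4C^2B^2\eta^2\bar F$.

- *Adding feedback.* We have $\varphi(\Theta_t+Y_t)-\varphi(\Theta_t)=\mathcal A_t(Y_t)-Y_t^2/2$. By (4), the total increase is at least
$$\sum_t\big(\langle\mathcal A_t(Y_t)\rangle_*-\langle Y_t\rangle_0\big)-2\eta^2\bar F.$$

- *Clipping.* Let $\Omega=\Theta_t+Y_t-\Theta_{t+1}$, so that $\|\Omega\|\le1$. Clipping raises $\varphi(\Theta)$ by at least $(C-1)|\Omega|$ in the operator order. It changes $-\langle\Theta\rangle_0$ by $\langle\Omega\rangle_0\ge-\langle|\Omega|\rangle_0$. As $C-1\ge2r^4$, Lemma 2(b) shows that $\mathcal P$ falls by at most $4^{-r}$.

Combining these bounds with $C=3B/16$ gives
$$\sum_t\big(\langle\mathcal A_t(Y_t)\rangle_*-\langle Y_t\rangle_0\big)\le\tfrac12B^4\eta^2\bar F+T4^{-r}.$$
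Average over the other weights. Setting $w=0$ has the same effect as setting $\xi_1=0$, and it leaves copy 1 in state $\rho$, independent of the transcript. So the left side becomes $G-G_0$. Also $\bar F$ becomes $\mathbb E[F\mid\xi_1=1]\le2\mathbb EF$. This proves (6).

**Tree corrector.** In the setting of Lemma 2, we first show that every Hermitian $\Theta$ with $\|\Theta\|\le2^r$ satisfies
$$\langle f(\Theta)\rangle_*\le\langle\Theta\rangle_0+3\kappa+2^{-r}.\tag{7}$$
Split $\Theta=\Theta'+\Theta''$ according to whether an eigenvalue has modulus at most one or larger than one. Apply Lemma 2(a) to $\Theta'$ and Lemma 2(b) to $|\Theta''|$:
$$\langle\Theta\rangle_*-\langle\Theta\rangle_0\le\big\langle\tfrac12(\Theta')^2+3r^4|\Theta''|\big\rangle_*+3\kappa+2^{-r}.$$
For $|x|\le1$ we have $h(x)\ge x^2/2$. For $1\le|x|\le2^r$, the term with $2^j\le|x|\le2^{j+1}$ gives $h(x)\ge2|x|/5$. The operator in the last bracket is therefore at most $8r^4h(\Theta)$, which proves (7).

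We now remove the tree one level at a time. Drop the copy index 1 from the weights. For a node $J$, let
$$\omega_J=2\xi\prod_{I\supsetneq J}2w_I .$$
Let $\Psi_J^0$ be the vector at the end of $J$, with $w_J$ set to zero if $J$ is an internal node. Define
$$G_j=\sum_{J\text{ of depth }j}\mathbb E\,\omega_J\Big\langle\sum_{t\in J}Y_t^{[j]}\Big\rangle_{\Psi_J^0}.$$
At $j=0$ copy 1 is never touched, so this agrees with the earlier definition of $G_0$. Induction on the level using (2) gives $\|Y_t^{[D]}-\mathcal A_t(Y_t)\|\le\Lambda^{2D}\|Y_t\|^2$. With (4), this implies
$$G\le G_D+B^2\eta^2\,\mathbb EF.\tag{8}$$

Let $J$ have depth $j\ge1$ and parent $I$. Put $\Theta_J=\sum_{t\in J}Y_t^{[j-1]}$. Telescoping gives $\sum_{t\in J}Y_t^{[j]}=f(\Theta_J)$, and (2)–(4) give $\|\Theta_J\|\le2TB\eta\le2^r$. Apply (7) to $\Psi_J^0$ as a function of $w_I$, and call the resulting parameter $\kappa_J$. Since $\omega_J=2w_I\omega_I$,
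$$\mathbb E\,\omega_J\langle f(\Theta_J)\rangle_{\Psi_J^0}\le\mathbb E\,\omega_I\Big(\langle\Theta_J\rangle_{\Psi_I^0}+3\kappa_J+2^{-r}\Big).\tag{9}$$
Here we used that at $w_I=0$ copy 1 is idle throughout $I$. The expectation of $\Theta_J$ is then the same at the end of $J$ as at the end of $I$.

If $J$ is internal, its tests do not depend on $w_I$, because $w_J=0$. So, for every $J$, the tests counted in $\kappa_J$ lie in $I$ and have the same law as in the unmodified audited run. Hence $\mathbb E\kappa_J\le B^2\eta^2\,\mathbb EF_I/4$, where $F_I$ is the part of $F$ incurred during $I$.

Sum (9) over the $b$ children of each $I$, and then over $I$. Since $\omega_I\le2^D$,
$$G_j\le G_{j-1}+2^D\big(bB^2\eta^2\,\mathbb EF+T2^{-r}\big).$$
Summing over $j$ and adding (8) proves (6), because $1+D2^D\le B^2$. ∎

## Appendix C. Proof of Theorem 1

**One block.** Fix the weights and the transcript before a block. The observables $X_1,\dots,X_{R+1}$ commute, and every Kraus operator in the block is a function of them. The outcomes, jointly with the values of these observables after the block, therefore have a classical description. First draw a joint eigenvalue $(x_1,\dots,x_{R+1})$. Then let a test whose operator has value $z$ fire with probability $M_1(\lambda(z-2\gamma))^2$.

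Say that a test *errs* if it fires with $z<\gamma$ or stays silent with $z>3\gamma$. Each test errs with probability at most $e^{-\lambda\gamma}\le e^{-r}/m$. Summed over all blocks, these probabilities total at most
$$\nu=(2R+1)Te^{-r}.$$
We use this description separately for each block. No joint law of eigenvalues across blocks is needed.

**High links rarely fire.** A firing of sign $\sigma$ on link $\ell\ge1$ contributes exactly $2^\ell\eta\sigma(x_\ell-x_{\ell+1})$ to $\sum_\ell2^\ell\mathrm{Reg}_\ell$. For $\ell<R$ the two terms containing $\operatorname{tr}\rho Q$ cancel, and for $\ell=R$ we have $x_{R+1}=\operatorname{tr}\rho Q$. Put $\Sigma=\sum_{\ell=1}^R2^\ell\,\mathbb EK_\ell$. Since $|x_\ell|\le B$,
$$\sum_{\ell=1}^R2^\ell\mathrm{Reg}_\ell\ge\eta\gamma\Sigma-\eta2^R(2B+1)\nu.$$
On the other hand, Lemma 3 and $K_0\le T$ give
$$\sum_{\ell=1}^R2^\ell\mathrm{Reg}_\ell\le\frac{\eta\gamma}{40}(2T+3\Sigma)+2^{R+2}HT2^{-r}.$$
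After division by $\eta\gamma$, the two error terms are at most $(Tr^D)^{O(1)}2^{-r}$. Choose $C_0$ so that their sum is at most one and $\nu\le1/(2T)$. Then $\Sigma\le(2T+40)/37\le T/10$, and so
$$\mathbb E\sum_{\ell\ge1}K_\ell\le\frac T{20},\qquad \mathbb EK_R\le\frac1{10T^3}.\tag{10}$$

**The audited run is correct.** Consider an audited block in which no test errs and links $1,\dots,R$ are silent. Then $|x_1-\operatorname{tr}\rho Q|\le3R\gamma$. If link $0$ fires, it follows that $\operatorname{tr}\rho Q\ge\delta/4$. If it is silent, then $\operatorname{tr}\rho Q\le3\delta/4$.

Hence, except with probability $\nu+\mathbb EK_R\le1/T$, the transcript has two properties. Every accepted move lowers $\mathcal L$ by at least $\delta^2/4$. Any returned point satisfies $\operatorname{tr}\rho Q_{a,v^*(a)}\le\delta$, and therefore satisfies (1) by Lemma 1.

On such a transcript there are at most $4/\delta^2\le T/2$ moves. Exhausting all the rounds then requires $\sum_{\ell\ge1}K_\ell\ge T/2$. By (10) and Markov's inequality, this has probability at most $1/10$.

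**Removing the audits.** Fix the weights. Suppose the $i$th of the $4T$ audit positions fires with probability $q_i$ in the audited run. Replacing it by an idle step changes the vector at that time by at most $\sqrt{2q_i}$, because
$$(1-M_0)^2+M_1^2=2(1-M_0)\le2M_1^2 .$$
Replace the audits from last to first. The result is an attempt of Algorithm 1. By the triangle inequality, Cauchy–Schwarz and (10), the two transcript distributions have total variation distance at most
$$\mathbb E\sum_i\sqrt{2q_i}\le\sqrt{8T\,\mathbb EK_R}\le1/T.$$

An attempt thus returns an incorrect point with probability at most $2/T$. It exhausts its rounds with probability at most $1/10+2/T\le1/2$. Over all attempts, the failure probability is at most $4/T+1/T\le\delta^2/2$. The remaining $\delta^2/2$ covers the circuit approximations of Appendix E.

**Sample count.** The algorithm uses
$$n\le\lceil\log_2T\rceil RN=O\big(Hr^4(r+\ln m)/\delta^2\big)$$
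samples, where $r=O_D(\log(1/\delta))$. The clipped corrector has $H=O(r^{16})$, which gives (i). The tree corrector has $H=O_D(\delta^{-2/D}r^{20D})$, which gives the count in (ii). ∎

## Appendix D. Proof of Theorem 2

In this appendix $X,Y,Z$ are the Pauli operators on the first qubit.

**Part (a).** Take $U(a)=\prod_je^{ia_jZ}$ and $O=(I+X)/2$. Consider the states $(I+\theta X)/2$ and $(I+\theta Y)/2$, where $\theta^2=3\epsilon/p$. With $\alpha=\sum_ja_j$, their squared gradient norms are $p\theta^2\sin^22\alpha$ and $p\theta^2\cos^22\alpha$. These sum to $3\epsilon$, so no output is correct for both states.

A successful learner therefore distinguishes the two $n$-copy states, whose trace distance must be at least $1/3$. The one-copy squared fidelity is $1-\theta^2/2$, so this distance is at most $\sqrt{n\theta^2/2}$. Hence $n\ge2p/(27\epsilon)$.

**Part (b).** Let $q=2^k$ and $u=q^2/4$. Equip the traceless Hermitian $q\times q$ matrices with the inner product $(A,A')=\operatorname{tr}(AA')/q$. We use two known facts.

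- If $g$ is $L$-Lipschitz on the unitary group $\mathrm U(q)$ in Frobenius norm, then under Haar measure $\Pr[g\le\mathbb Eg-t]\le e^{-(q-2)t^2/(24L^2)}$ [17, Theorem 5.17].
- A probability measure with a log-concave density relative to the standard Gaussian has covariance at most the identity [16].

*The circuit.* Split the $p$ parameters into $u$ consecutive groups, each of size at least $p/(2u)$. Let $\alpha_j$ be the sum of group $j$. Take $O=(I+Z)/2$ and
$$U=V_ue^{i\alpha_uZ}\cdots V_1e^{i\alpha_1Z}.$$
The last fixed gate can be absorbed into $O$, so this has the form of Section 2.1. The derivative of $U^\dagger OU$ in $\alpha_j$ is
$$A_j(\alpha)=U^\dagger\,i[O,Z_j]\,U,$$
where $Z_j$ is $Z$ conjugated by all the gates after $e^{i\alpha_jZ}$.

Let $\beta_j\le1$ be the distance of $A_j(\alpha)$ from the span of $A_{j+1}(\alpha),\dots,A_u(\alpha)$. The common conjugation by $U$ does not affect it. Fix $\alpha$ and draw the $V_j$ independently from Haar measure. Given $V_{j+1},\dots,V_u$, the unit vector $Z_j$ is a Haar conjugate of $Z$, so its covariance is $1/(q^2-1)$ times the identity. The map $i[O,\cdot]$ is a partial isometry of rank $q^2/2$. Conditionally, therefore,
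$$\mathbb E\beta_j\ge\mathbb E\beta_j^2\ge\frac{q^2/2-u}{q^2-1}\ge\frac14.$$
Also $\beta_j$ is $(2/\sqrt q)$-Lipschitz in $V_j$, so $\beta_j<1/8$ has conditional probability $e^{-\Omega(q^2)}$. The probability that this occurs for more than $u/2$ indices is at most $2^ue^{-\Omega(q^2u)}$.

The grid of spacing $q^{-4}$ in $[0,\pi]^u$ has at most $(4q^4)^u$ points. For large $k_0$, a union bound lets us fix the $V_j$ so that, at every grid point, some $u/2$ indices have $\beta_j\ge1/8$. The corresponding $A_j$ have Gram determinant at least $64^{-u/2}$.

*The prior.* Let $\Delta$ be a standard Gaussian vector in the space of traceless Hermitian matrices, conditioned on $\|\Delta\|\le C_1q$. By the standard norm bound for Gaussian Hermitian matrices, an absolute constant $C_1$ makes this event have probability at least $1/2$. Set
$$\rho=(I+\theta\Delta)/q,\qquad \theta^2=C_2\epsilon/p,\qquad C_2=640e^3 .$$
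Since $q^2\le p$, a small enough $\epsilon_0$ ensures $\|\theta\Delta\|\le1/2$.

*Success needs $\Omega(q^2)$ information.* We have
$$\|\nabla\mathcal L\|_2^2\ge\frac{p\theta^2}{2u}\sum_j(\Delta,A_j(\alpha))^2 ,$$
so a correct output makes the sum at most $2u/C_2$. Round its $\alpha$, modulo $\pi$, to a grid point $\hat\alpha$. By Lemma 1, each inner product changes by at most $2uq^{-4}\|\Delta\|\le C_1/(2q)$. For large $k_0$, a correct output thus satisfies
$$\sum_j(\Delta,A_j(\hat\alpha))^2\le5u/C_2.\tag{11}$$

Fix a grid point and consider the $u/2$ inner products selected above. Under the unconditioned Gaussian, their joint density is at most $(64/(2\pi))^{u/4}$. The ball of squared radius $5u/C_2$ in $\mathbb R^{u/2}$ has volume at most $(20\pi e/C_2)^{u/4}$. So (11) has prior probability at most $2e^{-u/2}$ at every fixed grid point.

A successful learner achieves (11) with probability at least $2/3$. Data processing for relative entropy gives
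$$I(\Delta;\hat\alpha)\ge\tfrac23(u/2-\ln2)-\ln2=\Omega(q^2).$$

*Each sample gives $O(q\theta^2)$ information.* Refining a measurement only adds information. We may therefore assume that its elements are $q|v\rangle\langle v|\,\mu(dv)$ for a probability measure $\mu$ on unit vectors. The outcome has density $1+\theta\langle v|\Delta|v\rangle\ge1/2$ with respect to $\mu$.

This likelihood is affine in $\Delta$, and the prior is a Gaussian restricted to a convex set. After any adaptive history, the posterior is thus log-concave relative to the Gaussian, and its covariance is at most the identity. Since $\langle v|\Delta|v\rangle=(\Delta,q|v\rangle\langle v|-I)$, its posterior variance is at most $q-1$.

Bounding relative entropy by the $\chi^2$ divergence, the next outcome carries conditional information at most
$$2\theta^2\int\operatorname{Var}\big(\langle v|\Delta|v\rangle\mid\text{history}\big)\,\mu(dv)\le2\theta^2q.$$
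The chain rule gives $2n\theta^2q\ge\Omega(q^2)$, that is, $n=\Omega(2^kp/\epsilon)$. ∎

## Appendix E. Implementation Details

We prove the efficiency claim of Theorem 1(ii). A block encoding of $A$ with normalization $\alpha$ is a unitary whose top-left block is $A/\alpha$. Given block encodings, the constructions of [18] provide:

- block encodings of linear combinations and of the product of two operators;
- a block encoding of $A^{-1}$ when $\|A^{-1}\|\le1$;
- for Hermitian $A$, a block encoding of $g(A)$ for a fixed bounded smooth function $g$ with bounded derivative, through polynomial approximation;
- for Hermitian $A$, a circuit for $e^{-iA}$.

In each case, the size and normalization are polynomial in those of the inputs, the number and size of the coefficients, and the inverse error. Inverse-polynomial accuracy of the inputs suffices.

The operator $Q_{a,v}$ has a block encoding built from $U(a)$, $U(a+v)$ and the block encoding of $O$. The classical controller stores each feedback as a pair $(a,v)$ and a coefficient.

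Both $f(\Theta)$ and $\mathrm df_\Theta(Y)$ are linear combinations of $O(r)$ products, each with at most three factors drawn from $\Theta$, $Y$ and $(I\pm i2^{-j}\Theta)^{-1}$. The coefficients are $O(r^42^r)$, which is polynomial in $1/\delta$. Each level of the tree corrector is obtained from the preceding level by a constant number of layers of such operations, with sums of at most $T$ terms. Since $D$ is fixed, $\mathcal A_t(Q)$ has a block encoding of polynomial size and normalization. The same then holds for each test argument $A=\lambda(Z-2\gamma)$.

Let $\vartheta(x)=\arctan e^{x/2}$, so that $M_0=\cos\vartheta$ and $M_1=\sin\vartheta$. To perform a test, prepare an ancilla in $|0\rangle$, apply $\exp(-i\sigma_y\otimes\vartheta(A))$, and measure the ancilla.

For fixed $s$, the total number of tests is $O(mRT\log T)$, which is polynomial. Implementing each test, including its weights, to a small enough inverse-polynomial error changes the output distribution by at most $\delta^2/2$. This completes the proof of Theorem 1. ∎
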